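# A Dimension-Free Variance Bound for Polynomials of Log-Concave Vectors and Its Application to Automatic Variable Selection in Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth-threshold variable selection starts from an unpenalized least squares fit, so it needs a bound on variance inflation. We prove such a bound for the leading terms of polynomial models. Let $W$ be an isotropic log-concave vector in any dimension, and let $F$ be a polynomial of degree $d$ with leading homogeneous part $F_d$. Then the standard deviation of $F(W)$ is at least $c_d\sup_{|h|=1}|F_d(h)|$, where $c_d>0$ depends only on $d$. No independence, symmetry or sparsity is required. The proof uses the recently announced Kannan–Lovász–Simonovits theorem. The bound gives dimension-free small-ball and Fourier estimates of Carbery–Wright type for every isotropic log-concave law. It also gives a selection procedure, based on $d+1$ linear solves, for partially linear functional models with polynomial components. The procedure recovers the true model when the design is well conditioned and log-concave, the sample size exceeds a multiple of the number of candidate terms, and the nonzero coefficients are large enough.

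## 1. Introduction

Regression on a random curve $X(t)$ is often carried out through its functional principal component (FPC) scores. Let $\eta_1,\eta_2,\dots$ be the scores, standardized to unit variance, and let $Z$ be a vector of scalar covariates. Extending the model of Müller and Yao [2], Hu, Feng and Xue [1] studied
$$Y=a+Z^T\beta+\sum_{k\ge1}f_k(\eta_k)+\varepsilon. \tag{1}$$
They expand each $f_k$ in a basis and fit all coefficients by least squares. They then delete the terms with small fitted coefficients, using the smooth-threshold estimating equation of Ueki [3].

This works only if the unpenalized fit estimates individual coefficients accurately. For linear terms in the scores, orthogonality ensures that it does. For nonlinear terms it does not, since the scores are uncorrelated but need not be independent. The conditions in [1] do not address this point. Stone [4] controlled the problem by bounding the joint density from below, with constants that deteriorate with the number of components. Guo and Zhang [5] obtained dimension-free constants for additive models with pairwise Gaussian copulas.

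We consider log-concave designs and polynomial regression functions. Interactions are allowed, so functional quadratic regression [6] is included. The question is then the following. *If a polynomial of degree $d$ has a coefficient of degree $d$ equal to one, is its variance bounded below, however many other terms it contains?*

The same question arises in convex geometry. Carbery and Wright [7] asked for dimension-free estimates of oscillatory integrals with polynomial phase on the cube. Glazer and Mikulincer [8] obtained such estimates by proving variance lower bounds for product measures. In [9] they studied the extension to other log-concave laws. They treated $L^p$ balls, and they treated quadratic and cubic polynomials under laws invariant under coordinate permutations and reflections.

We answer the question affirmatively for every degree and every isotropic log-concave law. The restriction to leading terms is necessary: the statement is false for each lower degree. In particular, the linear coefficient $\beta$ in (1) can have variance inflation proportional to the number of scores. This leads to a procedure that selects terms one degree at a time, from the top down.

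The proof combines Eldan's stochastic localization [13, 14] with the moment map of Klartag [15] and Fathi [16]. Bounding third moments by the moment map follows recent work on the Kannan–Lovász–Simonovits (KLS) problem, such as [17]. The new steps are a third-moment inequality with a remainder (Lemma A.1), a resulting supermartingale for the inverse covariance (Lemma A.2), and an induction on the arguments of the leading tensor (Proposition A.4).

Section 2 gives the procedure and the results. Section 3 discusses implementation, Section 4 shows what cannot be improved, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology and Main Results

### 2.1. Smooth-Threshold Selection by Degree

Let $W=(Z^T,\eta_1,\dots,\eta_q)^T\in\mathbb R^N$. Let $\mathcal A$ be a set of multi-indices of degree at most $d$ that contains $0$. We consider the model
$$Y=\sum_{\alpha\in\mathcal A}\theta_\alpha W^\alpha+\rho+\varepsilon, \tag{2}$$
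where $\rho$ is an approximation error. The monomials $1$, $Z_j$ and $\eta_k^l$, $l\le d$, give model (1) with polynomial components.

Fix $\tau>0$ and $\nu_1,\dots,\nu_d>0$, and set $\mathcal A_d=\mathcal A$. For $k=d,\dots,1$, compute the least squares estimator $\hat\theta^{(k)}$ on $\mathcal A_k$ and the smooth-threshold weights
$$\hat\delta_\alpha=\min\bigl\{1,\ \nu_k/|\hat\theta^{(k)}_\alpha|^{1+\tau}\bigr\},\qquad \alpha\in\mathcal A_k,\ |\alpha|=k. \tag{3}$$
Obtain $\mathcal A_{k-1}$ by deleting the terms of degree $k$ with $\hat\delta_\alpha=1$. The final estimator is least squares on $\mathcal A_0$. We write $t_k=\nu_k^{1/(1+\tau)}$ for the threshold implied by (3).

### 2.2. Theoretical Properties

A random vector is log-concave if it has a density $e^{-V}$ with $V$ convex, possibly taking the value $+\infty$. It is isotropic if it has mean zero and identity covariance. For a polynomial $F$ of degree at most $d$, let $F_d$ be its homogeneous part of degree $d$.

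We use the following result, proved in the preprints [11, 12].

**KLS theorem.** There is a universal $C_P\ge1$ such that $\operatorname{Var}f(W)\le C_P\,E|\nabla f(W)|^2$ for every isotropic log-concave $W$ and every smooth $f$.

**Theorem 1.** *For every $d\ge1$ there is a constant $C_d$ with the following property. For every $N$, every log-concave $W\in\mathbb R^N$ with covariance $\Sigma$, and every polynomial $F$ of degree at most $d$,*
$$\sup_{h^T\Sigma^{-1}h\le1}|F_d(h)|\le C_d\,\{\operatorname{Var}F(W)\}^{1/2}. \tag{4}$$

By polarization, if $\Sigma\succeq\kappa I$, every coefficient of degree $d$ is at most $C_d'\kappa^{-d/2}\{\operatorname{Var}F(W)\}^{1/2}$ in absolute value. The constant does not involve the number of scores. Hence, for log-concave curves, if polynomials of degree at most $d$ in the scores converge in $L^2$, then each coefficient of degree $d$ converges. These coefficients are identifiable without any summability assumption.

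The next result extends the estimates of [8, 9] to all isotropic log-concave laws, with an unspecified dependence on $d$.

**Corollary 2.** *Let $W$ be isotropic and log-concave. Let $F$ have degree $d$, and let $M$ be its largest absolute coefficient of degree $d$. For all real $y$, $\omega\ne0$ and $\epsilon>0$,*
$$P\{|F(W)-y|\le\epsilon\}\le C_d(\epsilon/M)^{1/d},\qquad |Ee^{i\omega F(W)}|\le C_d(M|\omega|)^{-1/d}.$$

For variable selection we use the following conditions.

**(C1)** $W$ is log-concave with mean zero.

**(C2)** For some $\kappa>0$, $\Sigma\succeq\kappa I$ and $\max_j\Sigma_{jj}\le1/\kappa$.

**(C3)** The $n$ copies of $(W,\rho,\varepsilon)$ are independent. Moreover, $E\rho^2\le\Delta^2$, and $E(e^{\lambda\varepsilon}\mid W,\rho)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

When $W$ consists of the true standardized scores alone, (C2) holds with $\kappa=1$.

**Theorem 3.** *Suppose that (C1)–(C3) hold. Let $S$ be the number of $\alpha\neq0$ with $\theta_\alpha\ne0$. For $0<\pi<1/3$, put*
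$$r_n=\sigma\{n^{-1}\log(2|\mathcal A|/\pi)\}^{1/2}+\Delta\pi^{-1/2}.$$
*There is $C=C(d,\kappa)$ such that, if $n\ge C\{|\mathcal A|+\log(2/\pi)\}$, the following hold with probability at least $1-3\pi$.*

*(i) Whatever the value of $S$, the unpenalized fit satisfies $\max_{|\alpha|=d}|\hat\theta^{(d)}_\alpha-\theta_\alpha|\le Cr_n$.*

*(ii) Suppose that, for each $k$, $t_k\ge C(1+S)^{d-k}r_n$ and every nonzero coefficient of degree $k$ exceeds $2t_k$ in absolute value. Then $\mathcal A_0=\{0\}\cup\{\alpha:\theta_\alpha\ne0\}$, so the final estimator equals the oracle least squares estimator.*

For $\Delta=0$, the rate in (i) is the usual rate for an orthogonal design.

## 3. Issues in Practical Implementation

### 3.1. Computational Algorithm

*Step 1.* Compute the scores and form the monomials in $\mathcal A$.

*Step 2.* For $k=d,\dots,1$, solve the normal equations on $\mathcal A_k$ and delete terms by (3).

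*Step 3.* Solve the normal equations on $\mathcal A_0$.

No penalized optimization is needed. Suppose the eigenfunctions are estimated from an independent sample. Given that sample, the working scores are linear functionals of $X$, so they inherit log-concavity. Theorem 3 then applies conditionally, provided that (C2) holds for the working scores. The error from replacing the active scores by their estimates becomes part of $\rho$.

### 3.2. Selection of the Tuning Parameters

The constants in Theorem 3 need not be known asymptotically. Suppose that $d,\kappa,S,\sigma$ and the nonzero coefficients are fixed, $|\mathcal A|=o(n)$, and $\Delta=O(n^{-1/2})$. Then selection is consistent whenever $t_k\to0$ and $t_k(n/\log n)^{1/2}\to\infty$ for every $k$.

## 4. Application to Three Designs

**Lower-order terms.** Let $\eta_1,\dots,\eta_q$ be independent standard normal variables, and let $\mathcal E$ be an independent standard exponential variable. Put $b^2=q/2+1$ and
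$$Z=(|\eta|^2/2+\mathcal E-b^2)/b .$$
The vector $(|\eta|^2/2+\mathcal E,\eta)$ has density proportional to $e^{-t}1\{t\ge|x|^2/2\}$. Hence $(Z,\eta)$ is log-concave, and it is isotropic. However,
$$J:=Z-\frac1{2b}\sum_{k\le q}(\eta_k^2-1)=\frac{\mathcal E-1}{b}.$$
For $1\le j<d$, the polynomial $Z^{j-1}J$ has degree at most $d$. Its coefficient on $Z^j$ is one, and its variance is $O_d(1/q)$. Thus Theorem 1 fails for every lower degree. Taking $j=1$ shows that, in model (1) with quadratic components, $\beta$ has variance inflation factor at least $q/2+1$. This is why the linear terms are tested last.

**The choice of norm.** Let $W$ be isotropic and uniform on a Euclidean ball. Then $\operatorname{Var}|W|^2=4N/(N+4)$, while the coefficient vector of $|x|^2$ has Euclidean norm $\sqrt N$. As observed in [8], that norm cannot replace the left side of (4).

**Designs that are not log-concave.** Let $\Theta$ be uniform on $[0,2\pi]$, and put $\eta_1=\sqrt2\cos\Theta$ and $\eta_2=\sqrt2\cos2\Theta$. These are bounded, standardized and uncorrelated scores, but $\eta_2=\sqrt2(\eta_1^2-1)$. The model $Y=\eta_2+\varepsilon$ therefore has two different active sets. Selection consistency, as asserted in [1], requires some condition on the joint law of the scores.

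## 5. Concluding Remarks

For log-concave designs, the covariance matrix alone controls the stability of the leading coefficients of a polynomial model, in every dimension and for every fixed degree. This supplies the bound that smooth-threshold selection needs for its initial estimator.

Our results concern polynomial components and do not cover splines with a growing number of knots. The constant produced by the proof grows extremely fast with $d$, and its optimal order remains open.

## Appendix

### Proofs of the Main Results

Write $F_d(x)=T(x,\dots,x)$ with $T$ symmetric and $d$-linear. Let $\|T\|_{\rm op}$ be the supremum of $|T|$ over $d$-tuples of unit vectors. By Banach's theorem on symmetric forms, $\|T\|_{\rm op}=\sup_{|h|=1}|F_d(h)|$. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm. We write $\|\cdot\|_p$ for $L^p$ norms.

Call a probability measure $\mu$ *regular* if it has density $e^{-V}$ on a bounded open convex set $\Omega$ with smooth boundary, where $V$ is smooth and convex near $\overline\Omega$. Call it *1-convex* if, in addition, $\nabla^2V\succeq I$ on $\Omega$. Its mean and covariance are denoted by $a$ and $A$.

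We use four standard facts.

* **(a)** The Brascamp–Lieb inequality states that $\operatorname{Var}f\le E\,\nabla f^T(\nabla^2V)^{-1}\nabla f$. In particular, $A\preceq I$ for 1-convex measures.
* **(b)** Under a log-concave law, a centered affine function satisfies $\|f\|_p\le Cp\|f\|_2$.
* **(c)** Let $\mu$ be regular and let $f$ be smooth with mean zero. The Neumann problem $-\Delta\psi+\nabla V\cdot\nabla\psi=f$ has a smooth solution. The field $u=\nabla\psi$ satisfies $E\,fg=E\,u\cdot\nabla g$ for smooth $g$. Reilly's formula [20] and convexity of $\Omega$ give $E\|\nabla u\|^2+E\,u^T\nabla^2V\,u\le Ef^2$.
* **(d)** If $\mu$ is 1-convex, its Neumann semigroup satisfies $|\nabla P_tf|^2\le(e^{2t}-1)^{-1}P_t(f^2)$ [21]. Integrating in $t$ gives $\|u\|_p\le2\|f\|_p$ for $p\ge2$.

For $h\in\mathbb R^N$, put
$$f_h(x)=(A^{-1}h)\cdot(x-a),\qquad |h|_*^2=h^TA^{-1}h,\qquad D(h)=|h|_*^2-|h|^2 .$$
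Let $u[h]$ be the field in (c) for $f=f_h$. We call it the *lift* of $h$. It is linear in $h$, and $Eu[h]=h$. If $\mu$ is 1-convex, then $D$ is a nonnegative quadratic form, and (a)–(d) give
$$E\|\nabla u[h]\|^2\le|h|_*^2,\qquad \|u[h]-h\|_2^2\le\tfrac12D(h),\qquad \|u[h]\|_p\le Cp\,|h|_* . \tag{A.1}$$
For the middle bound, (c) gives $E\|\nabla u\|^2+\|u-h\|_2^2\le D(h)$, and (a) gives $\|u-h\|_2^2\le E\|\nabla u\|^2$. This combination goes back to [18].

Finally, define
$$B=B(h)=\tfrac12E\{f_h\,(x-a)(x-a)^T\},\qquad g(h)=D(h)-2\operatorname{tr}(BA^{-1}B).$$

**Lemma A.1.** *Let $\mu$ be 1-convex. Then $g(h)\ge0$. Let $q_l$ be the columns of $B$, and let $p_l=E\{(u[h]-h)(x_l-a_l)\}$. Then*
$$\sum_l|q_l|_*^2\le\tfrac12D(h),\qquad \sum_lD(q_l)\le4g(h),\qquad \sum_l|p_l|_*^2\le5D(h), \tag{A.2}$$
$$\|u[h]-h-B(x-a)\|_2^2\le5g(h). \tag{A.3}$$

*Proof.* Assume $a=0$. By [15], there is a smooth convex $\varphi$ on $\mathbb R^N$ with bounded Hessian such that $x=\nabla\varphi(y)$ is a diffeomorphism onto $\Omega$ that carries the probability measure $e^{-\varphi}dy$ to $\mu$. Put $H=\nabla^2\varphi$. Since $\mu$ is 1-convex, $0\prec H\preceq I$ [16, Corollary 2.4]. Expectations involving $H$ are taken under $e^{-\varphi}dy$. Integration by parts gives $EH=A$.

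Let $v=A^{-1}h$, $M=\partial_vH$ and $\Phi=H^{-1/2}MH^{-1/2}$. The operator
$$Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla V(x)\cdot\nabla f$$
is symmetric for $e^{-\varphi}dy$, with form $\Gamma(f,f')=\nabla f^TH^{-1}\nabla f'$. Differentiate the identity $\log\det H=V(\nabla\varphi)-\varphi$ twice in direction $v$. As in [15], the bounded function $f=v^THv\geq0$ satisfies
$$Lf=\|\Phi\|^2+(Hv)^T\nabla^2V\,(Hv)-f\ \ge\ \|\Phi\|^2+|Hv|^2-f. \tag{A.4}$$

To integrate (A.4), use the compactly supported cutoff $\chi=\min\{1,(2-\varphi/R)_+\}$. The function $L\varphi=N-\nabla V(x)\cdot x$ is bounded, so
$$E\Gamma(\chi,\chi)=R^{-1}E(\chi L\varphi)\to0\qquad(R\to\infty).$$
Since $fLf\ge-f^2$, integration by parts gives $E\chi^2\Gamma(f,f)\le Ef^2-2E\chi f\,\Gamma(\chi,f)$. Hence $E\chi^2\Gamma(f,f)$ stays bounded, and $E\chi^2Lf=-2E\chi\Gamma(\chi,f)\to0$. As $EHv=h$, we obtain
$$E\|\Phi\|^2+E|Hv-h|^2\le D(h). \tag{A.5}$$

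In particular, $M$ is integrable. Two further integrations by parts give $B=E\{(Hv)x^T\}=EM$. Put $b=\operatorname{tr}(BA^{-1}B)$ and $m=E\|MH^{-1/2}\|^2$. Bessel's inequality, fact (a) for $e^{-\varphi}$, and $H\preceq I$ give, in this order,
$$b\le E|Hv-h|^2\le m\le E\|\Phi\|^2. \tag{A.6}$$
By (A.5) and (A.6), $g(h)=D(h)-2b\ge0$ and
$$E\|\Phi\|^2-b\le g(h).$$
They also give $E|Hv-h|^2\le D(h)/2$ for every $h$. In matrix form, this says
$$E(H-H^2)\succeq\tfrac12(A-A^2). \tag{A.7}$$

Since $MH^{-1/2}=H^{1/2}\Phi$ and $\Phi$ is symmetric,
$$E\|\Phi\|^2-m=E\|\Phi(I-H)^{1/2}\|^2\ge E\|MH^{-1/2}(I-H)^{1/2}\|^2 .$$
Expanding the square also shows that
$$m-b=E\|MH^{-1/2}-BA^{-1}H^{1/2}\|^2 .$$
The left sides of these two displays sum to at most $g(h)$. The triangle inequality therefore gives
$$E\|BA^{-1}H^{1/2}(I-H)^{1/2}\|^2\le2g(h).$$
By (A.7), $\operatorname{tr}\{B(A^{-1}-I)B\}\le4g(h)$. This is the second bound in (A.2). The first is $b\le D(h)/2$.

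Let $\Pi$ be the matrix with columns $p_l$. By (c), $\Pi+\Pi^T=2B$. Bessel's inequality and (A.1) give $\|\Pi A^{-1/2}\|^2\le D(h)/2$. Therefore
$$\|A^{-1/2}\Pi\|\le2\|A^{-1/2}B\|+\|\Pi A^{-1/2}\|\le3\{D(h)/2\}^{1/2},$$
which gives the third bound in (A.2). Finally,
$$
\begin{aligned}
\|u[h]-h-Bx\|_2^2&\le\tfrac12D(h)-2\|B\|^2+\operatorname{tr}(BAB)\\
&\le\tfrac12D(h)-\|B\|^2\\
&=\tfrac12g(h)+\operatorname{tr}\{B(A^{-1}-I)B\}\le5g(h).\qquad\square
\end{aligned}
$$

Next we localize. Let $W\sim\mu$, let $G_t$ be an independent Brownian motion, and observe $O_t=tW+G_t$. The conditional law of $W$ is
$$\mu_t(dx)\propto\exp(O_t\cdot x-t|x|^2/2)\,\mu(dx).$$
Denote its mean and covariance by $a_t$ and $A_t$.

When $\mu$ is 1-convex, put $s=1+t$ and let $\tilde\mu_t$ be the image of $\mu_t$ under $x\mapsto\sqrt s\,x$. This measure is 1-convex and has covariance $sA_t$. We write $D_t$ and $g_t$ for its functions $D$ and $g$.

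**Lemma A.2.** *Let $\mu$ be regular, let $u=u[h]$, and let $U=E\{u(W)\mid O_t\}$. Then*
$$E\,U^TA_t^{-1}U\le|h|_*^2+t\|u\|_2^2. \tag{A.8}$$
*If $\mu$ is 1-convex, then also*
$$E|u(W)-U|^2\le|h|_*^2/s,\qquad ED_t(U)\le2|h|_*^2/s, \tag{A.9}$$
*and, for every fixed vector $z$,*
$$\frac{ED_t(z)}{1+t}+2\int_0^t\frac{Eg_r(z)}{(1+r)^2}\,dr\le D(z). \tag{A.10}$$

*Proof.* Put $f^t(x)=f_h(x)+(tx-O_t)\cdot u(x)$. The field $u$ is tangent to $\partial\Omega$, so integration by parts gives $U=\int(x-a_t)f^t\,d\mu_t$. By Bessel's inequality, $U^TA_t^{-1}U\le\int(f^t)^2d\mu_t$. Now $f^t(W)=f_h(W)-G_t\cdot u(W)$, and taking expectations proves (A.8).

The first bound in (A.9) follows from (a) for $\mu_t$ and from (A.1). By (A.8),
$$ED_t(U)\le s^{-1}(|h|_*^2+t\|u\|_2^2)-E|U|^2\le s^{-1}|h|_*^2+E|u(W)-U|^2,$$
which gives the second.

For (A.10), we use the covariance equation of stochastic localization [14, Lemma 28]. For a Brownian motion $\tilde G$,
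$$dA_t=\int(x-a_t)(x-a_t)^T\{(x-a_t)\cdot d\tilde G_t\}\,d\mu_t-A_t^2\,dt .$$
Put
$$K_t=\int\{(A_t^{-1}z)\cdot(x-a_t)\}(x-a_t)(x-a_t)^Td\mu_t .$$
By Itô's formula, $z^TA_t^{-1}z$ has drift $|z|^2+\operatorname{tr}(K_tA_t^{-1}K_t)$. For the measure $\tilde\mu_t$, the matrix $B(z)$ equals $\sqrt s\,K_t/2$. Hence
$$\operatorname{tr}(K_tA_t^{-1}K_t)=2\{D_t(z)-g_t(z)\}.$$
Since $sD_t(z)=z^TA_t^{-1}z-s|z|^2$, the process $D_t(z)/s$ has drift $-2g_t(z)/s^2$. Thus
$$\frac{D_t(z)}{s}+2\int_0^t\frac{g_r(z)}{(1+r)^2}\,dr$$
is a nonnegative local martingale, and hence a supermartingale. $\square$

**Lemma A.3.** *Let $\mu$ be 1-convex, let $|h_i|_*\le1$ for $1\le i\le d$, and let $0<r\le1$. Then*
$$|T(h_1,\dots,h_d)|\le C_dr^{-d}\|F\|_2+C_d\{\max_iD(h_i)+r\}^{1/2}\|T\|_{\rm op}.$$

*Proof.* Both $|\cdot|_*$ and $D^{1/2}$ are seminorms. By polarization, it suffices to treat $h_1=\dots=h_d=h$.

Let $\ell(r)=\log Ee^{rh\cdot W}$, and let $\mu^r$ be the corresponding exponential tilt of $\mu$. Facts (a) and (b) give $\ell''\le|h|^2$ and $|\ell'''|\le C$. Since $A+A^{-1}\succeq2I$, we have $\ell''(0)\ge|h|^2-D(h)$. Consequently,
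$$\mathrm{KL}(\mu^r\|\mu)\le r^2|h|^2/2,\qquad \ell'(r)-\ell'(0)\ge r\{|h|^2-D(h)-Cr\}.$$

Let $(W,W+\xi)$ be an optimal quadratic coupling of $\mu$ and $\mu^r$. Talagrand's inequality for 1-convex measures [22] gives $E|\xi|^2\le2\,\mathrm{KL}(\mu^r\|\mu)\le r^2|h|^2$. Therefore
$$E|\xi/r-h|^2\le2D(h)+Cr. \tag{A.11}$$

Relative entropy with respect to a log-concave measure is displacement convex [22]. So the law of each $W_j=W+(j/d)\xi$, $0\le j\le d$, has relative entropy at most $1/2$ with respect to $\mu$. For $R>1$, the set $\{|F|>R\|F\|_2\}$ has $\mu$-measure at most $R^{-2}$. The entropy inequality for events gives
$$P\{|F(W_j)|>R\|F\|_2\}\le\frac{1/2+\log2}{2\log R}.$$
Choose $R$, depending only on $d$, so that this is at most $1/\{4(d+1)\}$.

By (A.11), there is then an outcome for which $|F(W_j)|\le R\|F\|_2$ for all $j$ and $|\xi/r-h|^2\le4\{2D(h)+Cr\}$. At this outcome, use the identity
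$$\sum_{j=0}^d(-1)^{d-j}\binom djF(W_j)=d!\,d^{-d}F_d(\xi).$$
It gives $|F_d(\xi/r)|\le C_dr^{-d}\|F\|_2$. Replacing $\xi/r$ by $h$ finishes the proof. $\square$

The central step replaces the lifts in the arguments of $T$ by a constant vector, one at a time.

**Proposition A.4.** *Let $0\le k\le d$, $\epsilon>0$ and $\Lambda\ge1$. There is $C=C(d,k,\epsilon,\Lambda)$ such that*
$$\bigl|E\,T(u[h_1],\dots,u[h_k],z,\dots,z)\bigr|\le(C\|F\|_2+\epsilon\|T\|_{\rm op})\prod_{i\le k}|h_i|_* \tag{$\mathrm H_k$}$$
*for every 1-convex $\mu$, every $F$ of degree at most $d$, all $h_1,\dots,h_k$, and every $z$ with $|z|\le1$ and $D(z)\le\Lambda$.*

*Proof.* We prove $(\mathrm H_d)$, and then deduce $(\mathrm H_{k-1})$ from $(\mathrm H_k)$. Let $m$ be the number of lifts in the statement being proved, so that $m=d$ or $m=k-1$. Normalize $\|T\|_{\rm op}=1$ and $|h_i|_*=1$. We will choose $R\ge1$ first, and then $\gamma\in(0,1]$ and $s_0\ge2$, all depending only on $d,\epsilon,\Lambda$.

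*Step 1: localization.* Put $s_1=s_0e^{\Lambda/\gamma}$. By (A.10), there is a deterministic $s=1+t\in[s_0,s_1]$ with $Eg_t(z)\le\gamma s$. Also by (A.10), $ED_t(z)\le\Lambda s$.

Let $U_i=E\{u[h_i](W)\mid O_t\}$. By (A.1), (A.9) and Hölder's inequality, replacing every $u[h_i]$ by $U_i$ changes the expectation in $(\mathrm H_m)$ by at most $C_ds^{-1/2}$. Moreover, $\|T(U_1,\dots,U_m,z,\dots,z)\|_2\le C_d$.

Let $\mathcal G$ be the event on which, for all $i\le m$,
$$|U_i|\le R,\quad D_t(U_i)\le R^2/s,\quad D_t(z)\le R^2s,\quad g_t(z)\le R^2\gamma s,\quad \|F\|_{L^2(\mu_t)}\le R\|F\|_2 .$$
Markov's inequality gives $P(\mathcal G^c)\le C_d\Lambda/R^2$. Fix $R$ so that $\mathcal G^c$ contributes at most $\epsilon/2$ to $E|T(U_1,\dots,U_m,z,\dots,z)|$.

It remains to bound $T(U_1,\dots,U_m,z,\dots,z)$ at a fixed outcome in $\mathcal G$. From now on, all lifts, norms and expectations refer to the 1-convex measure $\tilde\mu_t$. The polynomial $\tilde F(x)=s^{d/2}F(x/\sqrt s)$ has the same leading form $T$, and
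$$\|\tilde F\|_2\le s_1^{d/2}R\,\|F\|_{L^2(\mu)}.$$
We write $\lesssim$ for bounds with constants depending only on $d$ and $R$. In particular, $|U_i|_*\lesssim1$ and $|z|_*\lesssim\sqrt s$.

*Step 2: the case $m=d$.* Lemma A.3 with $r=1/s$ gives
$$|T(U_1,\dots,U_d)|\lesssim s^d\|\tilde F\|_2+s^{-1/2}.$$
Taking $\gamma=1$ and $s_0$ large proves $(\mathrm H_d)$.

*Step 3: expansion when $m=k-1$.* Let $T'$ be the $k$-linear form obtained by fixing $d-k$ arguments of $T$ at $z$. Apply $(\mathrm H_k)$ to $\tilde\mu_t$ with parameters $\epsilon'=1/s_1$ and $\Lambda'=R^2s_1$. With $\delta=C'\|\tilde F\|_2+1/s_1$, it gives
$$|E\,T'(u[v_1],\dots,u[v_k])|\le\delta\prod_i|v_i|_*\qquad\text{for all }v_1,\dots,v_k. \tag{A.12}$$

Write $u[U_i]=U_i+e_i$ and $u[z]=z+w$. The fields $e_i$ and $w$ have mean zero. By (A.1), for $2\le p\le6d$,
$$\|e_i\|_2\lesssim s^{-1/2},\qquad\|e_i\|_p\lesssim1,\qquad\|w\|_p\lesssim\sqrt s .$$
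Interpolation between $L^2$ and $L^4$ gives $\|e_i\|_{12/5}\lesssim s^{-1/3}$. By (A.12),
$$|E\,T'(U_1+e_1,\dots,U_m+e_m,z+w)|\lesssim\sqrt s\,\delta. \tag{A.13}$$

Expand the left side. Besides the desired term $T'(U_1,\dots,U_m,z)$, there are four kinds of terms.

* Terms with some $e_i$ and without $w$ are $\lesssim s^{-1/2}$.
* The term with $w$ and no $e_i$ has mean zero.
* Terms with $w$ and at least two of the $e_i$ are $\lesssim s^{1/2}s^{-2/3}=s^{-1/6}$. Here we use $L^{12/5}$ for two of the $e_i$ and $L^{6d}$ for the remaining factors.
* Terms with $w$ and exactly one $e_i$ are treated next.

*Step 4: the remaining terms.* By symmetry, consider $E\,T'(e_1,U_2,\dots,U_m,w)$. Let $a$ be the mean of $\tilde\mu_t$. By (A.3),
$$\|w-B(z)(x-a)\|_2\lesssim\sqrt{\gamma s}.$$
Since $\|e_1\|_2\lesssim s^{-1/2}$, the term differs by $\lesssim\sqrt\gamma$ from
$$\sum_lT'(p_l,U_2,\dots,U_m,q_l), \tag{A.14}$$
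where $p_l=E\{e_1(x_l-a_l)\}$ and the $q_l$ are the columns of $B(z)$. Apply (A.2), with $h=U_1$ for the $p_l$ and with $h=z$ for the $q_l$. This gives
$$\sum_l|p_l|_*^2\lesssim1/s,\qquad\sum_l|q_l|_*^2\lesssim s,\qquad\sum_lD_t(q_l)\lesssim\gamma s. \tag{A.15}$$

For each $l$, apply (A.12) to the $k$ vectors $p_l,U_2,\dots,U_m,q_l$. Replace $u[q_l]$ by $q_l$, and then replace each $u[U_j]$ by $U_j$. To bound each replacement, use the $L^2$ bound in (A.1) for the difference and the $L^{2d}$ bound for the other factors. The only lift left is $u[p_l]$, whose mean is $p_l$. We obtain
$$|T'(p_l,U_2,\dots,U_m,q_l)|\lesssim(\delta+s^{-1/2})\,|p_l|_*|q_l|_*+|p_l|_*D_t(q_l)^{1/2}.$$
By Cauchy–Schwarz and (A.15), the sum (A.14) is $\lesssim\delta+s^{-1/2}+\sqrt\gamma$.

Combining this with (A.13) and the other three kinds of terms gives, on $\mathcal G$,
$$|T(U_1,\dots,U_m,z,\dots,z)|\lesssim\sqrt{s_1}\,C'\|\tilde F\|_2+s_0^{-1/6}+\sqrt\gamma .$$
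Choose $\gamma$ small and $s_0$ large, so that the last two terms and the replacement error in Step 1 total at most $\epsilon/2$. This proves $(\mathrm H_{k-1})$. $\square$

*Proof of Theorem 1.* Convolving with a small Gaussian and conditioning on a large ball approximates the law of $W$ by regular measures, with convergence of all moments. Inequality (4) is affine invariant. We may therefore assume that $\mu$ is regular and isotropic, that $EF(W)=0$, and that $\|T\|_{\rm op}=1$.

Choose a unit vector $h$ with $|F_d(h)|=1$, and let $u=u[h]$. By (c), $E\|\nabla u\|^2\le1$. The KLS theorem then gives $\|u-h\|_2^2\le C_P$.

We next use a correlation bound of Klartag and Ordentlich [19], whose proof is short. Let $\phi(O_t)$ have mean zero and variance one, and put $\bar\phi(x)=E\{\phi(O_t)\mid W=x\}$. Gaussian integration by parts and Bessel's inequality give
$$|\nabla\bar\phi(x)|^2\le t\,E\{\phi(O_t)^2\mid W=x\}.$$
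Hence $\operatorname{Var}\bar\phi(W)\le C_Pt$. By duality, $\operatorname{Var}E\{f(W)\mid O_t\}\le C_Pt\operatorname{Var}f(W)$ for every $f\in L^2(\mu)$.

Take $t=(8dC_P)^{-2}$ and $U=E\{u(W)\mid O_t\}$. The correlation bound, applied to each coordinate of $u$, and (A.8) give
$$E|U-h|^2\le C_P^2t=(8d)^{-2},\qquad E\,U^TA_t^{-1}U\le2 .$$
By Markov's inequality, there is an outcome with
$$|U-h|\le\frac1{4d},\qquad U^TA_t^{-1}U\le8,\qquad\|F\|_{L^2(\mu_t)}\le2\|F\|_2 .$$
At this outcome, $|F_d(U)|\ge2-(1+1/(4d))^d\ge1/2$.

The image of $\mu_t$ under $x\mapsto\sqrt t\,x$ is 1-convex. For this measure, the vector $z=U/2$ satisfies $|z|\le1$ and $D(z)\le2/t$. Apply $(\mathrm H_0)$ to $t^{d/2}F(x/\sqrt t)$, with $\Lambda=2/t$ and $\epsilon=2^{-d-2}$. We get
$$2^{-d-1}\le|F_d(z)|\le2C\|F\|_2+2^{-d-2},$$
where $C$ depends only on $d$ and the universal constant $C_P$. This proves (4). $\square$

*Proof of Corollary 2.* Put $\varsigma^2=\operatorname{Var}F(W)$. Theorem 1 and polarization give $\varsigma\ge c_dM$. For log-concave $W$, Carbery and Wright [7] proved
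$$P\{|F(W)-y|\le\epsilon\}\le C_d\bigl(\epsilon/\|F(W)-y\|_2\bigr)^{1/d},$$
and $\|F(W)-y\|_2\ge\varsigma$. This gives the first bound. Kosov [10] proved that
$$\varsigma^{1/d}\,|E\phi'(F(W))|\le C_d\|\phi\|_\infty^{1/d}\|\phi'\|_\infty^{1-1/d}$$
for smooth $\phi$ with bounded derivatives. Taking $\phi(y)=\sin\omega y$ and $\phi(y)=\cos\omega y$ gives the second. $\square$

*Proof of Theorem 3.* Constants in this proof depend only on $d$ and $\kappa$. Let $\mathcal A_k^*$ consist of the terms of $\mathcal A$ that have degree at most $k$ or a nonzero true coefficient.

Let $F=\sum_{\alpha\in\mathcal A_k^*}c_\alpha x^\alpha$, and let $F_{\le j}$ be its part of degree at most $j$. Theorem 1, applied in degree $j$, gives
$$\max_{|\alpha|=j}|c_\alpha|\le C\|F_{\le j}\|_2 .$$
For $j>k$, there are at most $S$ terms of degree $j$, and each monomial has $L^2$ norm at most $C$ by (b) and (C2). Hence $\|F_{\le j-1}\|_2\le C(1+S)\|F_{\le j}\|_2$. Descending from $j=d$ yields
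$$\max_{|\alpha|=k}|c_\alpha|\le C(1+S)^{d-k}\|F\|_2. \tag{A.16}$$

Polynomials of degree at most $d$ satisfy $\|F\|_4\le C_d\|F\|_2$ under log-concave laws [7]. Under this moment condition, Oliveira's theorem [23] states the following. If $n\ge C\{|\mathcal A|+\log(2/\pi)\}$, then with probability at least $1-\pi$ the empirical norm satisfies $\|F\|_n^2\ge\|F\|_2^2/2$ for every $F$ in the span of $\mathcal A$. By Markov's inequality, $\|\rho\|_n\le\Delta\pi^{-1/2}$ with probability at least $1-\pi$.

Work on these two events, and consider least squares on the deterministic set $\mathcal A_k^*$. This set contains the true support. By (A.16), the error in a coefficient of degree $k$ equals $\langle G_\alpha,\rho+\varepsilon\rangle_n$, where $G_\alpha$ depends only on the design and $\|G_\alpha\|_n\le C(1+S)^{d-k}$.

Condition on the design and on $\rho$. Apply (C3) and a union bound over the at most $|\mathcal A|$ coefficients. Outside a further event of probability at most $\pi$, for every $k$, all errors in degree $k$ are at most $C(1+S)^{d-k}r_n$.

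Since $\mathcal A_d=\mathcal A_d^*$, the case $k=d$ proves (i). Under the assumptions of (ii), suppose that $\mathcal A_k=\mathcal A_k^*$. Then rule (3) deletes exactly the zero coefficients of degree $k$, so $\mathcal A_{k-1}=\mathcal A_{k-1}^*$. Induction gives $\mathcal A_0=\mathcal A_0^*$. $\square$
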